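# A Reciprocity Form of the Envelope Theorem in Vector Differential Programming, for Almost Every Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vector envelope theorem of García and Melguizo Padial assumes a differentiable selection of solutions, a differentiable marginal multiplier, and a derivable dual perturbation map. We weaken the first assumption to a compactness condition and the second to a directional one. Their formula then holds without the third, which turns out to be equivalent to derivability of the optimal values. Next we fix any parameter, in a program with finitely many objectives. For almost every real-valued weight satisfying the two remaining assumptions, the derivative of the optimal values is determined by the way the multiplier of the unperturbed program depends on the weight. If the data are $C^{1,1}$ and the parameter space is Asplund, then for almost every such weight the optimal values are Fréchet differentiable, and their differential is the approximate gradient of that multiplier. This can fail for data which are $C^{1,\alpha}$ for every $\alpha<1$.

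**Key words:** Envelope Theorem; Reciprocity; Set-valued Map; Contingent Derivative; Clarke Derivative; Approximate Differentiability.

## 1 Introduction

The envelope theorem identifies the rate of change of an optimal value with a partial derivative of the Lagrangian. Since Hotelling [1] and Samuelson [2] it has been accompanied by reciprocity relations, which express the symmetry of the second derivatives of a smooth value function. Scalar envelope theorems now require little regularity; see Milgrom and Segal [3] and Blot and Yilmaz [4].

For vector programs, Balbás, Fernández and Jiménez Guerra [5] studied the solutions which minimize $Tf$, where $f$ is the objective and $T$ is a positive operator. García and Melguizo Padial [6, Theorem 3.11] treated the whole set $\Phi(p)$ of values of such solutions. With $\Psi$ the dual perturbation map and $G_0\in\Psi(p_0)$, their formula reads

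$$D\Phi(p_0,y_0)(q)=G_0q+\pi D\Psi(p_0,G_0)(q)(p_0).\tag{1}$$

They assume that the solutions admit a Fréchet differentiable selection, that $T\Psi$ is Fréchet differentiable, and that $\Psi$ is derivable. Theirs is the closest earlier result.

Other work, from Tanino [7] to [8, 9, 10], differentiates the entire efficient frontier. That does not tell how the point chosen by a fixed weight slides along the frontier. This motion is usually found by differentiating the solutions under second-order sufficient conditions [11]. When the value function is jointly semiconcave, Alexandrov's theorem gives it for almost every pair $(T,p)$, but says nothing at a prescribed $p_0$. For the uniqueness of the optimal value vector of a single program at almost every weight, see [12].

Our purpose is to remove the derivability assumption and to compute the last term of (1). We work under Hypothesis 3.2, which asks for a compactness property of the solutions and for a positively homogeneous first-order expansion of $T\Psi$.

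- In arbitrary Banach spaces and for every $T$, formula (1) holds without derivability. Moreover, $\Psi$ is derivable exactly when $\Phi$ is (Theorem 3.4). This contains the theorem of [6], and shows that its third assumption is equivalent to the derivability it concludes.
- For finitely many objectives, any $p_0$, and almost every real-valued weight satisfying the hypothesis, $D\Phi$ is determined by the multipliers at $p_0$ alone. The map $\Phi$ is Fréchet differentiable if and only if the multiplier is approximately differentiable in the weight. Both properties are automatic for $C^{1,1}$ data and an Asplund parameter space (Theorem 3.9). No continuous selection and no second-order sufficient condition is needed.

The second result follows from Theorem 3.8, which concerns finite-dimensional families of weights on any Banach objective space. Its exceptional set may depend on $p_0$, and it makes no claim about tangential regularity. Its proof uses density points in the manner of Marcinkiewicz and Zygmund [13]. In effect we recover a mixed derivative from pure second derivatives, which is impossible for general functions [14].

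Section 2 fixes the notation and recalls the tools. Section 3 contains the theorems, an illustration, and examples showing that the restrictions are needed.

## 2 Notation and preliminaries

### 2.1 Statement of the problem

Let $X,P,Y,Z$ be Banach spaces, with $Y$ ordered by a closed pointed convex cone $Y_+$, and let $W$ be a Banach lattice. Let $T\in\mathfrak L(Y,W)$ be surjective and positive, that is, $T(Y_+\setminus\{0\})\subset W_+\setminus\{0\}$. Suppose that $\operatorname{Ker}T$ has a topological supplement. We write $\widehat T$ for the restriction of $T$ to it and $\pi$ for the projection onto $\operatorname{Ker}T$, so that $\widehat T^{-1}T+\pi$ is the identity. When $W=\mathbb R$ we call $T$ a *weight*.

Let $X_0\subset X$ and $V\subset P\setminus\{0\}$ be open, and let $f:X_0\to Y$ and $g:X_0\times V\to Z$ be $C^1$. For $p\in V$ consider

$$\operatorname{Min} f(x),\qquad x\in X_0,\quad g(x,p)=0.\tag{$1_p$}$$

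A feasible $x$ is *$T$-optimal* if $Tf(x)\le Tf(x')$ for all feasible $x'$. It is *regular* if $d_xg(x,p)$ is onto. Let $M(p)$ be the set of regular $T$-optimal solutions, and $S(p)$ the common value of $Tf$ on it.

We use the Lyusternik–Graves theorem in the following form [11, Chapter 2].

**(LG)** If $\bar x$ is feasible and regular for $(1_{\bar p})$, there is $c$ such that, for all $(x,p)$ near $(\bar x,\bar p)$, some $x'$ feasible for $(1_p)$ satisfies $\|x'-x\|\le c\|g(x,p)\|$.

Let $x\in M(p)$. By (LG), $Tdf_x(\pm u)\ge0$ for $u\in\operatorname{Ker}d_xg(x,p)$. Hence there is a unique multiplier $L\in\mathfrak L(Z,W)$ with $Tdf_x+L\,d_xg(x,p)=0$. We call

$$A(x,p):=L\,d_pg(x,p)\in\mathfrak L(P,W)$$

the *marginal multiplier*. The differential of the Lagrangian $Tf+Lg$ at $(x,p)$ is $(\xi,q)\mapsto A(x,p)q$.

### 2.2 Some tools from set-valued and real analysis

Let $F$ be a set-valued map from $V$ to a Banach space, and let $b_0\in F(p_0)$. Following [15], a vector $\dot b$ belongs to the contingent derivative $DF(p_0,b_0)(q)$ if, for some $h_n\to0+$, there are $q_n\to q$ and $b_n'\in F(p_0+h_nq_n)$ with $(b_n'-b_0)/h_n\to\dot b$. For the adjacent derivative $D^\flat F$ this is required for every $h_n\to0+$. For the Clarke derivative $CF$ it is required for every $h_n\to0+$, with $(p_0,b_0)$ replaced by any sequence $(p_n,b_n)\to(p_0,b_0)$ in the graph. The map is *derivable* if $DF=D^\flat F$, and *tangentially regular* if $DF=CF$.

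We call $F$ *Fréchet differentiable* at $p_0$ if it has nonempty values near $p_0$, $F(p_0)=\{b_0\}$, and some bounded linear operator $dF$ satisfies

$$\sup\{\|b-b_0-dF\,q\|: b\in F(p_0+q)\}=o(\|q\|).$$

Then $F$ is derivable and $DF(p_0,b_0)(q)=\{dF\,q\}$. A single-valued $F$ is *strictly differentiable* at $p_0$ if $F(p')-F(p)-dF(p'-p)=o(\|p'-p\|)$ as $p,p'\to p_0$.

Let $0$ be a density point of a measurable set $\Sigma\subset\mathbb R^d$. Then $\operatorname{dist}(\sigma,\Sigma)=o(|\sigma|)$. Consequently, for all small $t>0$,

$$\text{for each }e\in\mathbb R^d\text{ there is }\sigma\in\Sigma\text{ with }|\sigma|\le t\text{ and }\langle\sigma,e\rangle\le-\tfrac t2|e|.\tag{2}$$

A map $\Lambda$ from a subset of $\mathbb R^d$ to $P^*$ is *approximately differentiable* at $\theta$ if there is $\Gamma\in\mathfrak L(P,\mathbb R^d)$ such that

$$\Lambda(\theta+\sigma)=\Lambda(\theta)+\Gamma^*\sigma+o(|\sigma|)$$

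as $\sigma\to0$ in a measurable set of density one at $0$. By (2), $\Gamma$ is unique. We denote it by $\nabla\Lambda(\theta)$.

Besides the theorems of Egorov and Lebesgue, we need two facts.

**(Al)** A finite concave function on an open convex subset of $\mathbb R^d$ has a second-order Taylor expansion at almost every point (Alexandrov; see [16, Section 6.4]).

**(Ra)** Let $P$ be Asplund, which means that $P^*$ has the Radon–Nikodým property. Then a Lipschitz map from a compact set $K\subset\mathbb R^d$ to $P^*$ is approximately differentiable almost everywhere on $K$. Indeed, it has a Lipschitz extension to $\mathbb R^d$ [17], to which Rademacher's theorem applies [18, Chapters 5 and 6].

Reflexive spaces and spaces with separable dual are Asplund.

## 3 Sensitivity analysis

**Definition 3.1.** *The $T$-perturbation map and the $T$-dual perturbation map are $\Phi(p):=f(M(p))$ and*

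$$\Psi(p):=\{G\in\mathfrak L(P,Y):\ TG=A(x,p)\text{ and }\pi Gp=\pi f(x)\text{ for some }x\in M(p)\}.$$

The two equations restate the definition of a Lagrange premultiplier in [6]. Note that $T\Psi(p)=\{A(x,p):x\in M(p)\}$. From now on $p_0\in V$ is fixed.

**Hypothesis 3.2.**

*(H1) Every sequence $p_n\to p_0$ has a subsequence along which some points $x_n\in M(p_n)$ converge to a point of $M(p_0)$.*

*(H2) $T\Psi(p_0)=\{A_0\}$, and there is a continuous positively homogeneous map $\dot A:P\to\mathfrak L(P,W)$ such that*

$$\sup\{\|A-A_0-\dot A(q)\|:A\in T\Psi(p_0+q)\}=o(\|q\|).$$

Condition (H1) holds if $M$ has a selection continuous at $p_0$. Condition (H2) holds if $T\Psi$ is Fréchet differentiable there.

**Proposition 3.3.** *Under Hypothesis 3.2, $\Phi(p)$ meets a fixed ball for all $p$ near $p_0$, and $S$ is strictly differentiable at $p_0$ with differential $A_0$. If $W=\mathbb R$, then*

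$$S(p_0+q)=S(p_0)+A_0q+\tfrac12\dot A(q)q+o(\|q\|^2).$$

*Proof.* The first assertion follows from (H1) by contradiction.

Let $\bar p$ be near $p_0$, let $\bar x\in M(\bar p)$, and let $\mathcal L$ be the corresponding Lagrangian. Suppose that $p_n,p_n'\to\bar p$ and $M(p_n)\ni x_n\to\bar x$. By (LG) there are points $x_n'$ feasible for $(1_{p_n'})$ with $\|x_n'-x_n\|=O(\|p_n'-p_n\|)$. Since $\mathcal L$ is $C^1$,

$$S(p_n')-S(p_n)\le\mathcal L(x_n',p_n')-\mathcal L(x_n,p_n)=A(\bar x,\bar p)(p_n'-p_n)+o(\|p_n'-p_n\|).\tag{3}$$

Given any $p_n,p_n'\to p_0$, condition (H1) lets us apply (3) along a subsequence, with $A(\bar x,p_0)=A_0$. We may then apply it again with the two sequences exchanged. In a Banach lattice, $a\le w\le a'$ implies $\|w\|\le\|a\|+\|a'\|$. Strict differentiability follows. In particular, $S$ is Lipschitz near $p_0$.

Let $W=\mathbb R$ and let $q$ be small. Use (3) with $p_n=\bar p$ and $x_n=\bar x$. It shows that, wherever $t\mapsto S(p_0+tq)$ has a derivative, this derivative equals $Aq$ for every $A\in T\Psi(p_0+tq)$. By (H2), $Aq=A_0q+t\dot A(q)q+o(\|q\|^2)$ uniformly for $t\in[0,1]$. Integration gives the expansion. $\square$

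**Theorem 3.4.** *Assume Hypothesis 3.2. Let $G_0\in\Psi(p_0)$ be associated with $x_0\in M(p_0)$, and put $y_0=f(x_0)$. For $\partial\in\{D,D^\flat\}$ and every $q\in P$,*

$$\partial\Phi(p_0,y_0)(q)=G_0q+\pi\,\partial\Psi(p_0,G_0)(q)(p_0),\tag{4}$$

$$\partial\Psi(p_0,G_0)(q)=\{\dot G:\ T\dot G=\dot A(q),\ \ G_0q+\pi\dot Gp_0\in\partial\Phi(p_0,y_0)(q)\}.\tag{5}$$

*Hence $\Phi$ is derivable at $(p_0,y_0)$ if and only if $\Psi$ is derivable at $(p_0,G_0)$. If $T\Psi$ is strictly differentiable at $p_0$, both formulas also hold for $\partial=C$, and the same equivalence holds for tangential regularity.*

*Proof.* Choose $p^*\in P^*$ with $p^*(p_0)=1$, and put $\beta(p)=p^*/p^*(p)$ near $p_0$. Write $y\otimes\beta$ for the operator $q\mapsto\beta(q)y$. Each $G\in\Psi(p)$ determines the value

$$y(p,G):=\widehat T^{-1}S(p)+\pi Gp\in\Phi(p).$$

In the other direction we adapt the correction used in the proof of [6, Theorem 3.10]. For $x\in M(p)$ and any $G\in\mathfrak L(P,Y)$, put

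$$\Theta(x,p,G):=\widehat T^{-1}A(x,p)+\pi G+(\pi f(x)-\pi Gp)\otimes\beta(p).$$

This operator belongs to $\Psi(p)$ and determines the value $f(x)$.

Let $(p_n,G_n)\to(p_0,G_0)$ in the graph of $\Psi$, and put $y_n=y(p_n,G_n)$. Then $y_n\to y_0$. Every sequence $(p_n,f(x_n))\to(p_0,y_0)$ with $x_n\in M(p_n)$ arises in this way, from $G_n=\Theta(x_n,p_n,G_0)$. For $D$ and $D^\flat$ we use only the constant sequence $(p_0,G_0)$.

Let $h_n\to0+$, $q_n\to q$ and $p_n'=p_n+h_nq_n$. In each of the three cases, the assumptions and Proposition 3.3 give

$$\frac{S(p_n')-S(p_n)}{h_n}\to A_0q,\qquad \frac{A_n'-TG_n}{h_n}\to\dot A(q)\quad\text{for all }A_n'\in T\Psi(p_n').$$

Suppose that $G_n'\in\Psi(p_n')$ and $(G_n'-G_n)/h_n\to\dot G$. Then $T\dot G=\dot A(q)$ and

$$\frac{y(p_n',G_n')-y_n}{h_n}\to\widehat T^{-1}A_0q+\pi G_0q+\pi\dot Gp_0=G_0q+\pi\dot Gp_0.$$

Conversely, suppose that $T\dot G=\dot A(q)$, that $x_n'\in M(p_n')$, and that $(f(x_n')-y_n)/h_n\to G_0q+\pi\dot Gp_0$. Since $\pi y_n=\pi G_np_n$, we have $\pi f(x_n')-\pi(G_n+h_n\dot G)p_n'=o(h_n)$. Therefore

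$$\Theta(x_n',p_n',G_n+h_n\dot G)=G_n+h_n\dot G+o(h_n).$$

These two implications prove (5), and with it the inclusion $\supset$ in (4).

If $\dot y\in\partial\Phi(p_0,y_0)(q)$, then $T\dot y=A_0q=TG_0q$. So $\dot G=\widehat T^{-1}\dot A(q)+(\dot y-G_0q)\otimes p^*$ belongs to the right side of (5), and $\dot y=G_0q+\pi\dot Gp_0$. This proves (4). By (4) and (5), each of $\partial\Phi$ and $\partial\Psi$ determines the other by a rule independent of $\partial$. The equivalences follow. $\square$

**Remark 3.5.** In [6], regularity is imposed on $d_pg$ instead of $d_xg$. The proof above also works with that convention, under the assumptions made there. Indeed, differentiating $g(\gamma(p),p)=0$ shows that $d_xg$ is onto along the differentiable selection $\gamma$, so (3) gives the strict differentiability of $S$. The properties of $y(p,G)$ and $\Theta$ follow from [6, Propositions 3.2, 3.5 and 3.9]. Thus [6, Theorem 3.11] is recovered, together with a converse.

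By (5), the last term of (1) is exactly as hard to find as $D\Phi$. To compute it we let the weight vary.

Let $W=\mathbb R$, let $U\subset\mathbb R^d$ be open, and let $\theta\mapsto T_\theta\in Y^*$ be a $C^2$ family of weights on $U$. Write $\Phi_\theta$ for the $T_\theta$-perturbation map. Let $E$ be the set of $\theta$ for which $T_\theta$ satisfies Hypothesis 3.2. For $\tau\in Y^*$ put

$$v(\tau,p):=\inf\{\tau f(x):g(x,p)=0\},\qquad v_\theta(q):=v(T_\theta,p_0+q).$$

The function $v(\cdot,p)$ is concave and upper semicontinuous, and

$$v(\tau,p_0+q)\le v_\theta(q)+(\tau-T_\theta)y\qquad\text{for all }y\in\Phi_\theta(p_0+q).\tag{6}$$

**Definition 3.6.** *For large $j\in\mathbb N$, let $U_j$ be the set of $\theta\in U$ such that*

$$|v_\theta(q)|\le j,\qquad v(\tau,p_0+q)\le v_\theta(q)+j\|\tau-T_\theta\|\qquad(\|q\|\le1/j,\ \tau\in Y^*).\tag{7}$$

*Let $\Omega$ be the set of $\theta\in\bigcup_jU_j$ for which*

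$$v_\theta(q)=v_\theta(0)+\Lambda(\theta)q+Q_\theta(q)+o(\|q\|^2),\tag{8}$$

*where $\Lambda(\theta)\in P^*$, and $Q_\theta$ is positively homogeneous of degree two and bounded on the unit ball.*

By (6) and Proposition 3.3, $E\subset\Omega$. For $\theta\in E$, the functional $\Lambda(\theta)$ is the marginal multiplier of the unperturbed program $(1_{p_0})$ for the weight $T_\theta$. Working with $\Omega$ spares us any measurability assumption on $E$.

Let $\mathcal B$ be the space of bounded functions on the closed unit ball of $P$, with the supremum norm.

**Proposition 3.7.** *Up to a null set, $\Omega$ is a countable union of compact subsets $K$, each contained in some $U_j$, with the following properties.*

*(i) The maps $\Lambda:K\to P^*$ and $Q:K\to\mathcal B$ are continuous, and (8) holds uniformly on $K$.*

*(ii) For almost every $\theta\in K$ there is $b\in\mathbb R^d$ such that*

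$$v_{\theta+\sigma}(0)=v_\theta(0)+\langle\sigma,b\rangle+O(|\sigma|^2)\qquad(\theta+\sigma\in K).$$

*Proof.* Statement (i). By upper semicontinuity and (7), $U_j$ is closed in $U$. For $0<t\le1/j$, the map $\phi_t(\theta):=v_\theta(t\,\cdot)-v_\theta(0)$ is continuous from $U_j$ to $\mathcal B$. Expansion (8) says precisely that, as $t\to0+$, the quotient $\phi_t/t$ converges in $\mathcal B$ to an element $\Lambda$ of the closed subspace $P^*$, and $(\phi_t-t\Lambda)/t^2$ converges in $\mathcal B$.

For any family $(\psi_t)$ of continuous maps into a Banach space, the functions $\sup_{s,t\le1/n}\|\psi_s-\psi_t\|$ are lower semicontinuous. So the set where $\psi_t$ converges is Borel, and the limit is a Borel map. By Egorov's theorem, every measurable subset of that set is, up to a null set, a countable union of compact sets on which the convergence is uniform. Apply this first to $\phi_t/t$. Then apply it to $(\phi_t-t\Lambda)/t^2$ on each compact set obtained.

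Statement (ii). The function

$$w(\tau):=\sup_{\tau'\in Y^*}\{v(\tau',p_0)-j\|\tau'-\tau\|\}$$

satisfies $w(T_\theta)=v_\theta(0)$ on $U_j$, by (7). It is therefore finite, concave and $j$-Lipschitz. Since the family is $C^2$, the function $w(T_\theta)-c|\theta|^2$ is concave on any given closed ball in $U$ when $c$ is large. Now apply (Al). $\square$

Define $J_\theta\in\mathfrak L(Y,\mathbb R^d)$ by $J_\theta y:=\nabla_\theta(T_\theta y)$, and put

$$\Phi_\theta^r(p):=\{J_\theta y:\ y\in\Phi_\theta(p),\ \|y\|\le r\}.$$

Call $r<\infty$ *admissible* if these sets are nonempty near $p_0$. For $\theta\in E$, all large $r$ are admissible. If the family is affine we also admit $r=\infty$.

The next theorem says that the same operators approximate the optimal values as functions of the parameter and the multiplier as a function of the weight.

**Theorem 3.8.** *For almost every $\theta\in E$ there are $b\in\mathbb R^d$, operators $\Gamma_t\in\mathfrak L(P,\mathbb R^d)$, and a compact set $K\subset\Omega$ of density one at $\theta$, such that for every admissible $r$, as $t\to0+$,*

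$$\sup\{\|\Lambda(\theta+\sigma)-\Lambda(\theta)-\Gamma_t^*\sigma\|:\ |\sigma|\le t,\ \theta+\sigma\in K\}=o(t),\tag{9}$$

$$\sup\{|z-b-\Gamma_tq|:\ \|q\|\le t,\ z\in\Phi_\theta^r(p_0+q)\}=o(t).\tag{10}$$

*Moreover, the following statements hold for almost every $\theta\in E$.*

*(i) $\Phi_\theta^r$ is Fréchet differentiable at $p_0$ if and only if $\Lambda$ is approximately differentiable at $\theta$. In that case $d\Phi_\theta^r=\nabla\Lambda(\theta)$.*

*(ii) If $P$ is Asplund, the properties in (i) are equivalent to $\operatorname{dist}(b,\Phi_\theta^r(p_0+q))=O(\|q\|)$.*

*(iii) If $df$ and $dg$ are locally Lipschitz, the bound in (ii) holds.*

*Proof.* Let $K$ be one of the sets of Proposition 3.7. Let $\theta\in E\cap K$ be a density point of $K$ at which part (ii) of that proposition holds. Put $\Sigma=K-\theta$ and $\lambda(\sigma)=\Lambda(\theta+\sigma)-\Lambda(\theta)$. Subtracting the expansions (8) at $\theta+\sigma$ and at $\theta$, we obtain, for small $\sigma\in\Sigma$ and small $q$,

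$$|v_{\theta+\sigma}(q)-v_\theta(q)-\langle\sigma,b\rangle-\lambda(\sigma)q|\le c|\sigma|^2+\eta(|\sigma|+\|q\|)\|q\|^2.\tag{11}$$

Here $\eta$ is nondecreasing and $\eta(0+)=0$. The constant $c$ may change from line to line.

*Part I: estimate (9).* Fix a simplex whose interior contains the closed unit ball of $\mathbb R^d$. Dilate it by $t$, and move each vertex by $o(t)$ into $\Sigma$. For small $t$ this gives affinely independent $\sigma_0,\dots,\sigma_d\in\Sigma$, of norm at most $ct$, whose convex hull contains the ball of radius $t$. Let $\ell_t:\mathbb R^d\to P^*$ be the affine map which agrees with $\lambda$ at these points.

Let $\sigma\in\Sigma$ with $|\sigma|\le t$, and write it as a convex combination $\sum a_i\sigma_i$. Since the family is $C^2$, we have $\|\sum a_iT_{\theta+\sigma_i}-T_{\theta+\sigma}\|\le ct^2$. Concavity and (7) give

$$\sum_i a_iv_{\theta+\sigma_i}(q)\le v\Big(\sum_i a_iT_{\theta+\sigma_i},\,p_0+q\Big)\le v_{\theta+\sigma}(q)+ct^2.$$

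Insert (11) on both sides. The terms containing $v_\theta(q)$ and $b$ cancel, and we obtain

$$(\ell_t(\sigma)-\lambda(\sigma))q\le ct^2+2\eta(ct+\|q\|)\|q\|^2.$$

Fix $R>0$ and take the supremum over $\|q\|=Rt$. This yields

$$\frac{\|\ell_t(\sigma)-\lambda(\sigma)\|}{t}\le\frac cR+2R\,\eta((c+R)t).$$

Letting $t\to0$ and then $R\to\infty$, we find $\ell_t(\sigma)-\lambda(\sigma)=o(t)$ uniformly in $\sigma$. In particular, $\ell_t(0)=o(t)$. Define $\Gamma_t$ by $\Gamma_t^*\sigma=\ell_t(\sigma)-\ell_t(0)$. Then (9) holds.

*Part II: estimate (10).* Let $\|q\|\le t$ and $y\in\Phi_\theta(p_0+q)$ with $\|y\|\le r$. By (6),

$$v_{\theta+\sigma}(q)-v_\theta(q)\le\langle\sigma,J_\theta y\rangle+c_r|\sigma|^2.$$

For an affine family the last term is absent, whatever the norm of $y$. Put $e=J_\theta y-b-\Gamma_tq$. By (9) and (11),

$$\langle\sigma,e\rangle\ge-c|\sigma|^2-o(t^2)\qquad(\sigma\in\Sigma,\ |\sigma|\le t),$$

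uniformly in $\sigma$, $q$ and $y$. Fix $0<\varepsilon<1$ and apply (2) with radius $\varepsilon t$. We get $|e|\le2c\varepsilon t+o(t)/\varepsilon$. Since $\varepsilon$ is arbitrary, (10) follows. Taking $q=0$ shows that $\Phi_\theta^r(p_0)=\{b\}$.

*Part III: statements (i) and (ii).* Suppose that $\Gamma_t\to\Gamma$ in norm. Taking $t=|\sigma|$ in (9) and $t=\|q\|$ in (10) gives both properties in (i), with differential $\Gamma$.

Conversely, if $\Phi_\theta^r$ has differential $\Gamma$, then (10) gives $\|\Gamma_t-\Gamma\|\to0$. If $\Gamma=\nabla\Lambda(\theta)$ exists, then (9) gives $(\Gamma_t-\Gamma)^*\sigma=o(t)$ uniformly for $|\sigma|\le t$ in a set of density one at $0$. Applying (2) to that set, we again get $\|\Gamma_t-\Gamma\|\to0$. This proves (i).

By (10), the bound in (ii) means that $\Gamma_t$ stays bounded as $t\to0$. So it follows from the properties in (i). Conversely, suppose that $\Gamma_t$ stays bounded. By (9) and the boundedness of $\Lambda$ on $K$, the point $\theta$ lies in one of the compact sets

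$$K_i:=\{\theta'\in K:\ \|\Lambda(\theta'')-\Lambda(\theta')\|\le i|\theta''-\theta'|\text{ for all }\theta''\in K\},\qquad i\in\mathbb N.$$

On each $K_i$ the map $\Lambda$ is Lipschitz, and so it is approximately differentiable almost everywhere by (Ra). Discarding these countably many null sets proves (ii).

*Part IV: statement (iii).* Suppose that $\Gamma_t$ does not stay bounded. Choose $q_n$ with $t_n:=\|q_n\|\to0$ and $|\Gamma_{t_n}q_n|/t_n\to\infty$. Work with the weight $T=T_\theta$, and put $p_n=p_0+q_n$. By (H1) we may assume that $M(p_n)\ni x_n\to\bar x\in M(p_0)$.

The multipliers $L_n$ of the points $x_n$ are bounded, because $d_xg(x_n,p_n)$ converges to a surjective operator. Hence the Lagrangians $Tf+L_ng$ have uniformly Lipschitz differentials near $(\bar x,p_0)$. By (LG) there are points $x_n'$ feasible for $(1_{p_0})$ with $\|x_n'-x_n\|=O(t_n)$. Expand $Tf+L_ng$ at $(x_n,p_n)$, and use (H2) and Proposition 3.3. We obtain

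$$Tf(x_n')=S(p_n)-A(x_n,p_n)q_n+O(t_n^2)=v_\theta(0)+O(t_n^2).$$

On the other hand, $T_{\theta+\sigma}f(x_n')\ge v_{\theta+\sigma}(0)$. Together with (11) for $q=0$, this gives

$$\langle\sigma,J_\theta f(x_n')-b\rangle\ge-ct_n^2\qquad(\sigma\in\Sigma,\ |\sigma|\le t_n).$$

By (2), $|J_\theta f(x_n')-b|=O(t_n)$. Hence $|J_\theta f(x_n)-b|=O(t_n)$. This contradicts (10) for large $r$. $\square$

For $Y=\mathbb R^m$ we take for $U$ the open cone of all weights, with $T_\theta=\theta$. Then $J_\theta$ is the identity and $\Phi_\theta^\infty=\Phi_\theta$. We arrive at the envelope theorem.

**Theorem 3.9.** *Let $Y=\mathbb R^m$, $W=\mathbb R$ and $p_0\in V$. For almost every weight $T$ satisfying Hypothesis 3.2, the set $\Phi(p_0)$ is a singleton $\{y_0\}$, and the following statements hold for every $G_0\in\Psi(p_0)$.*

*(i) Let $\Gamma_t$ be the slopes of the multiplier in (9). Then $\dot y\in D\Phi(p_0,y_0)(q)$ if and only if, for some $h_n\to0+$, there are $q_n\to q$ with $\Gamma_{h_n}q_n\to\dot y$. The same holds for $D^\flat\Phi$ with "every" in place of "some".*

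*(ii) $\Phi$ is Fréchet differentiable at $p_0$ if and only if $\Lambda$ is approximately differentiable at $T$. In that case $\Phi$ and $\Psi$ are derivable at $(p_0,y_0)$ and $(p_0,G_0)$, and for all $q\in P$*

$$D\Phi(p_0,y_0)(q)=\{\nabla\Lambda(T)q\},\qquad \pi D\Psi(p_0,G_0)(q)(p_0)=\{\nabla\Lambda(T)q-G_0q\}.\tag{12}$$

*(iii) The properties in (ii) hold in each of these cases:*

- *(a) $\Phi$ has a selection which is Fréchet differentiable at $p_0$;*
- *(b) $P$ is Asplund and $\operatorname{dist}(y_0,\Phi(p_0+q))=O(\|q\|)$;*
- *(c) $P$ is Asplund, and $df$ and $dg$ are locally Lipschitz;*
- *(d) $\dim P<\infty$, $\Psi$ is derivable at $(p_0,G_0)$, and $D\Psi(p_0,G_0)$ has nonempty values.*

*Proof.* We apply Theorem 3.8 with $r=\infty$, so that $y_0=b$.

Statement (i). Fix $R\ge1$. Comparing (10) at the scales $t$ and $Rt$ gives $\|\Gamma_{Rt}-\Gamma_t\|\to0$. Let $h_n\to0+$, let $(q_n)$ be bounded, and let $y_n\in\Phi(p_0+h_nq_n)$. It follows that

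$$\frac{y_n-y_0}{h_n}-\Gamma_{h_n}q_n\to0.$$

Since $\Phi$ has nonempty values near $p_0$, this proves (i).

Statement (ii). Combine Theorem 3.8(i) with Theorem 3.4.

Statement (iii). In case (a), estimate (10) shows that $\Gamma_t$ converges in norm to the differential of the selection. Cases (b) and (c) follow from Theorem 3.8(ii) and (iii).

In case (d), Theorem 3.4 shows that $D^\flat\Phi(p_0,y_0)$ has nonempty values. Suppose that $\|\Gamma_{h_n}\|\to\infty$ for some $h_n\to0+$. Along a subsequence, $\Gamma_{h_n}/\|\Gamma_{h_n}\|$ converges to a nonzero operator. For $q$ outside its kernel and any $q_n\to q$, we get $|\Gamma_{h_n}q_n|\to\infty$. This contradicts (i). So $\Gamma_t$ stays bounded, and case (b) applies. $\square$

**Remark 3.10.** The conditions on $\Phi$ and $\Psi$ in (a), (b) and (d) are also necessary, by (ii) and Theorem 3.4. Case (a) shows that, for finitely many objectives and almost every weight, derivability of $\Psi$ follows from the other two assumptions of [6]. Case (c) dispenses with the selection as well.

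Applying $T$ to the first formula in (12) gives $T\nabla\Lambda(T)=\Lambda(T)$. This is Euler's identity for the positively homogeneous map $\Lambda$. For $m=1$ and $T=1$ it reduces to the classical formula $d\Phi=L\,d_pg$.

In the examples below, $Y=\mathbb R^2$ has its usual order, $V=(0,2)$ and $p_0=1$. The only constraint is $s-p+1=0$, where $s$ is one of the real decision variables.

**Example 3.11.** Let

$$f(x,z,s)=\big(x,\ \tfrac12(x-s)^2+(z^2-1)^2+s^3z\big).$$

For $T=(\tau_1,\tau_2)$, the solutions satisfy $x=s-\tau_1/\tau_2$, and $z\to\mp1$ as $s\to0\pm$. So no weight admits a continuous selection of solutions, and [6] does not apply.

However, (H1) holds, and the marginal multiplier $\tau_1+3\tau_2s^2z$ satisfies (H2). Thus $\Lambda(T)=\tau_1$, and (12) gives $d\Phi=(1,0)$. Indeed, the optimal values are

$$\big(s-\tau_1/\tau_2,\ \tau_1^2/(2\tau_2^2)+O(|s|^3)\big).$$

**Example 3.12.** *The null set cannot be removed.* Let $\psi\ge0$ be a $C^\infty$ function of $(x,s)$ whose zero set is $\{x=0\}\cup\{(2^{-n},2^{-n}):n\ge1\}$. Let $f=(\psi+x,\psi-x)$ and $T=(1,1)$. Then $x=0$ gives a smooth selection, and $T\Psi\equiv\{0\}$. Yet $(1,-1)$ belongs to $D\Phi(1,0)(1)$ and not to $D^\flat\Phi(1,0)(1)$.

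**Example 3.13.** *In case (c), $C^{1,1}$ cannot be weakened to $C^{1,\alpha}$ for all $\alpha<1$, and (H2) cannot be replaced by Lipschitz continuity of $T\Psi$.*

The construction is modelled on the lacunary series familiar from Zygmund's smooth functions [19]. Let $\varphi\in C^\infty(\mathbb R)$ be supported in $[-2,2]$, and put

$$u(\tau,s)=-\frac{\tau^2}2+\varepsilon\sum_{n\ge1}a_n4^{-n}\varphi(2^ns)\sin(2^n\tau).$$

We make one of two choices:

- (A) $\varphi(s)=s$ on $[-1,1]$, and $a_n=n^{-1/2}$;
- (B) $\varphi$ is supported in $[1,2]$, $\varphi(3/2)\ne0$, and $a_n=1$.

In both cases $\sum_n|\varphi(2^ns)|$ is bounded. So $-\frac32\le u_{\tau\tau}\le-\frac12$ for small $\varepsilon>0$. The $n$th term has gradient $O(2^{-n})$ and Hessian $O(1)$, so $\nabla u$ is locally Hölder of every exponent less than one. In case (B) the supports of the terms have disjoint interiors, and $\nabla u$ is Lipschitz.

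Put $h(x,s)=\max_{\tau\in\mathbb R}\{u(\tau,s)-\tau x\}$. The maximizer $\tau(x,s)$ is the unique solution of $u_\tau=x$, and

$$|\tau(x,s)-\tau(x',s')|\le2|x-x'|+2\sup_\tau|u_\tau(\tau,s)-u_\tau(\tau,s')|.$$

Moreover, $\nabla h(x,s)=\big(-\tau(x,s),\,u_s(\tau(x,s),s)\big)$. Hence $h$ is $C^{1,\alpha}$ for all $\alpha<1$ in case (A), and $C^{1,1}$ in case (B).

Let $f(x,s)=(x,h(x,s))$. Every weight is a positive multiple of some $T=(\tau,1)$. Since $h$ is convex in $x$, the unique $T$-optimal solution has $x=u_\tau(\tau,s)$. It is continuous in $s$, so (H1) holds. Also $T\Psi(p)=\{u_s(\tau,p-1)\}$. The difference quotient of the first coordinate of $\Phi$ at $p_0$ is

$$\Delta(s)=\varepsilon\sum_{n\ge1}a_n\frac{\varphi(2^ns)}{2^ns}\cos(2^n\tau).$$

*Case (A).* The series for $u_{ss}$ converges uniformly, because $a_n\to0$ and $\varphi''$ is supported in $1\le|s|\le2$. Thus $T\Psi$ is $C^1$ for every weight. As $s\to0+$,

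$$\Delta(s)=\varepsilon\sum_{1\le n\le\log_2(1/s)}n^{-1/2}\cos(2^n\tau)+o(1).$$

By the theorem of Salem and Zygmund [20], the sums $\sum_{n\le N}n^{-1/2}\cos(2^n\tau)$, divided by $(\frac12\sum_{n\le N}n^{-1})^{1/2}$, are asymptotically standard normal on every subset of a period with positive measure. Hence they are unbounded above and below for almost every $\tau$. Their increments tend to zero, so every real number is a cluster value of $\Delta$.

For almost every weight, therefore, $D\Phi(1,y_0)(1)$ is a whole line, while $D^\flat\Phi(1,y_0)(1)$ is empty. Neither $\Phi$ nor $\Psi$ is derivable, although (4) and Theorem 3.9(i) still apply.

*Case (B).* The solution, $\Phi$ and $T\Psi$ are locally Lipschitz. We have

$$\Delta(2^{-n})=0,\qquad \Delta(3\cdot2^{-n-1})=\tfrac23\varepsilon\varphi(3/2)\cos(2^n\tau).$$

The second sequence never tends to zero, since $\cos2a=2\cos^2a-1$. So, for every weight, $\Delta$ is bounded and has no limit at $0+$. Hence $D\Phi(1,y_0)(1)$ is nonempty and $D^\flat\Phi(1,y_0)(1)$ is empty, and $\Phi$ is not derivable.
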